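\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newfloat{algorithm}{h}{lop}
\floatname{algorithm}{Algorithm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\itr}{^{-\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Unknown Coordinates\\ in Adaptive Regularization}
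\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diagonal Online Newton Step has regret $O(d\log T)$ on coordinate-wise
exp-concave losses, provided that it is run in the right basis. We ask whether
this basis can be learned from the gradients, and show that in the worst case
it cannot. When the basis is fixed but unknown, the minimax regret is
$\Theta(d^2\log T)$. For an unknown decomposition into $k$ orthogonal blocks it
is $\Theta(kd\log T)$. The extra factor never amortizes, and the full-matrix
Online Newton Step, which ignores the structure, is optimal. The lower bound
holds for quadratic losses. For these losses the factor disappears if Hessians
are observed, and it also disappears in learning from an i.i.d.\ sample.
\end{abstract}

\section{Introduction}

Online Convex Optimization is a game of $T$ rounds. On round $t$ a learner picks
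a point $x_t$ in a convex set $\cX\subseteq\reals^d$, an adversary responds with
a convex loss $f_t$, and the learner is shown $f_t(x_t)$ and
$g_t=\nabla f_t(x_t)$. The learner is judged by its regret,
\[
R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\cX}\sum_{t=1}^T f_t(x)~.
\]
Adaptive methods such as AdaGrad \citep{duchi} and the Online Newton Step
\citep[ONS;][]{hak} multiply each gradient by a preconditioner computed from the
gradients seen so far. \citet{gks} obtained both from one meta-algorithm,
AdaReg, which minimizes over a prescribed set of matrices. Their framework also
produced a diagonal ONS, together with a class of losses suited to it. A
function is \emph{$\beta$-coordinate-wise exp-concave} if for all $x,y\in\cX$,
\begin{align}\label{eq:coo}
f(y)\ge f(x)+\nabla f(x)\cdot(y-x)
+\frac\beta2\sum_{i=1}^d(\partial_i f(x))^2(y_i-x_i)^2~.
\end{align}
On such losses diagonal ONS has regret $O((d/\beta)\log T)$.

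Unlike ordinary exp-concavity, condition \eqref{eq:coo} refers to a basis, and
so does the algorithm. What if the losses satisfy \eqref{eq:coo} in one
orthonormal basis that the learner is not told? By Cauchy--Schwarz they are
exp-concave with parameter $\beta/d$, so full-matrix ONS guarantees
$O((d^2/\beta)\log T)$. One might hope to do much better, since the basis never
changes and the cost of finding it could be paid once.

Adaptation to unknown curvature has been very successful in other respects.
MetaGrad adapts to the exp-concavity parameter, and has a coordinate-wise
version for a given basis \citep{metagrad}. Universal methods adapt to the type
of curvature at no cost in the rate \citep{maler,yang}. The theory of structured
preconditioners has been extended to arbitrary matrix subalgebras, again given
in advance \citep{xie}. In practice, SOAP runs a diagonal method in a basis
estimated from the gradients \citep{soap}. For an unknown basis, however, we know
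of no upper bound better than the one above, and of no lower bound beyond the
classical order $d\log T$ \citep[cf.][]{oc}.

In this paper we close this gap: the minimax regret is
$\Theta((d^2/\beta)\log T)$. We treat block-diagonal structure at the same time.
With $k$ blocks of equal size, the minimax regret is $\Theta((d/\beta)\log T)$
when the blocks are known and $\Theta((kd/\beta)\log T)$ when they are not. The
lower bound covers all deterministic learners, with unlimited computation. It
also covers randomized learners, because the adversary responds after seeing
$x_t$. The hard losses are quadratic, and on quadratic losses a learner that
sees Hessians attains $O((d/\beta)\log T)$ without knowing the blocks. Thus
gradient feedback can be worse than full information by a factor of order $d$ at
all large horizons.

The lower bound combines two standard ideas, martingale adversaries
\citep{aabr} and resisting oracles \citep{ny}. It also splits prefix sums along a
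tree, as is done in private counting \citep{dnpr}. A hidden matrix appears as
well in the lower bound of \citet{rh}, which concerns bandit feedback. The new
ingredient here is a way to record a whole martingale, scale after scale, in a
single orthonormal basis, so that its future motion meets very little curvature.

\paragraph{Notation.}
Throughout, $\norm{\cdot}$ is the Euclidean norm (the spectral norm for
matrices), $\cX$ is the unit ball, and $\beta\in(0,1]$. We write
$\norm{x}_H^2=x\tr Hx$, $[r]=\{1,\dots,r\}$, $\odot$ for the entrywise product,
and $\log^*$ for the iterated logarithm. The symbols $C,C_0,C_1,C_2$ denote
absolute constants.

For $k$ dividing $d$, a \emph{$k$-frame} $\cP=(P_1,\dots,P_k)$ is a list of
orthogonal projections of rank $d/k$ that sum to $I$. We let
\[
\cP(G)=\sum_{i=1}^k P_iGP_i~,\qquad
Q_\cP(g,v)=v\tr\cP(gg\tr)v=\sum_{i=1}^k(g\tr P_iv)^2~.
\]
The function $Q_\cP$ is a squared seminorm in each argument, and
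$(g\cdot v)^2/k\le Q_\cP(g,v)\le\norm{g}^2\norm{v}^2$. The columns of an
orthogonal matrix $U$ define a $d$-frame, for which
$Q_\cP(g,v)=\norm{U\tr g\odot U\tr v}^2$.

\section{Adaptive Regularization in an Unknown Frame}

Let $\cC(\cP,\beta)$ be the class of differentiable $1$-Lipschitz functions on
$\cX$ such that
\begin{align}\label{eq:class}
f(y)\ge f(x)+\nabla f(x)\cdot(y-x)+\frac\beta2\,Q_\cP(\nabla f(x),y-x)
\qquad\forall\,x,y\in\cX~.
\end{align}
For $k=1$ this is the exp-concavity condition used by ONS. For $k=d$ it is
\eqref{eq:coo} in a rotated basis. All our online upper bounds use
Algorithm~\ref{alg}. With $M_t=\beta\cP(g_tg_t\tr)$ it is AdaReg with the
log-determinant potential over block-diagonal matrices. With
$M_t=(\beta/k)g_tg_t\tr$ it is full-matrix ONS, which does not need $\cP$.

\begin{algorithm}[h]
\centering\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Parameter:} a rule for choosing matrices $M_t\succeq0$. Set $x_1=0$.\\
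For $t=1,\dots,T$:\\
\hspace*{1em}(1) Play $x_t$ and observe $g_t$\\
\hspace*{1em}(2) Form $M_t$ and $H_t=(I+M_1+\dots+M_t)^{-1}$\\
\hspace*{1em}(3) Set $x_{t+1}=\argmin_{x\in\cX}\norm{x-(x_t-H_tg_t)}_{H_t^{-1}}$
\end{minipage}}
\caption{Newton step with curvature estimates $M_t$.}\label{alg}
\end{algorithm}

Our main result says that the second choice is optimal when the frame is hidden.

\begin{theorem}\label{thm:main}
Let $k$ divide $d$ and let $T\ge(2d/\beta)^Ck^{C\log^*k}$. For every
deterministic learner there are a $k$-frame $\cP$ and quadratic losses
$f_1,\dots,f_T\in\cC(\cP,\beta)$ on which
\[
R_T\ge\frac{kd}{C\beta}\log T~.
\]
Conversely, for every $k$-frame $\cP$ and all losses in $\cC(\cP,\beta)$,
Algorithm~\ref{alg} with $M_t=(\beta/k)g_tg_t\tr$ has
\[
R_T\le\frac12+\frac{kd}{2\beta}\log(1+T)~.
\]
If $\cP$ is given to the learner, both bounds hold with $d$ in place of $kd$,
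the upper one for $M_t=\beta\cP(g_tg_t\tr)$.
\end{theorem}

The learner may know $k,\beta$ and $T$. For a randomized learner the lower
bounds hold in expectation, with the frame and the comparator drawn before the
first round and $f_t$ chosen after $x_t$.

The proof uses three lemmas. The first is the usual ONS analysis, and is proved
in Appendix~\ref{app}.

\begin{lemma}\label{lem:ons}
Let $\alpha\in(0,1]$ and let $\cP$ be any frame. Suppose that on every round
$\norm{g_t}\le1$, $M_t\succeq\alpha\cP(g_tg_t\tr)$, and
$f_t(u)\ge f_t(x_t)+g_t\cdot(u-x_t)+\frac12\norm{u-x_t}_{M_t}^2$ for all
$u\in\cX$. Then Algorithm~\ref{alg} has
$R_T\le\frac12+\frac{d}{2\alpha}\log(1+T)$.
\end{lemma}

The second lemma removes the learner from the problem. A \emph{script} of length
$n$ consists of the following objects on a finite probability space with a
filtration $\cF_0\subseteq\dots\subseteq\cF_n$: a martingale $y_0,\dots,y_n$ in
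$\cX$, adapted vectors $\xi_1,\dots,\xi_n$ of norm at most $1/20$, and a random
frame $\cP$. Its \emph{value} is $\sum_{\tau=1}^n\E Z_\tau$, where
\[
Z_\tau=\xi_\tau\cdot(y_{\tau-1}-y_n)-4\beta\,Q_\cP(\xi_\tau,y_{\tau-1}-y_n)~.
\]
One should think of $y_{\tau-1}$ as the prediction, $\xi_\tau$ as the gradient
and $y_n$ as the comparator. The frame may depend on the entire trajectory.

\begin{lemma}\label{lem:steer}
Given a script of length $n$ and a horizon $T\ge5n^3$, there is an adversary
using quadratic losses in $\cC(\cP,\beta)$ against which every learner has
expected regret at least the value of the script minus $1$.
\end{lemma}

\begin{lemma}\label{lem:script}
For all integers $k,J\ge1$ and all $\rho\in(0,1]$ there is a script in
$\reals^k$, with a $k$-frame and with $\norm{y_\tau}\le\rho$, whose value is at
least $k^2J/(C_0\beta)$ and whose length satisfies
\[
\log n\le C_0\Big(J+\log^*k\,\log k+\log\frac1{\beta\rho}\Big)~.
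\]
\end{lemma}

These two lemmas are proved in Sections~\ref{sec:steer} and~\ref{sec:script}.
The theorem follows quickly from them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds apply Lemma~\ref{lem:ons}. When $\cP$ is known, take
$\alpha=\beta$. Otherwise use $Q_\cP(g,v)\ge(g\cdot v)^2/k$, the $1$-frame $(I)$
and $\alpha=\beta/k$.

For the lower bound, split $\reals^d$ into $d/k$ orthogonal copies of
$\reals^k$. Run independent scripts from Lemma~\ref{lem:script} in these copies,
one after another, with $\rho=d^{-1/2}$. Let $P_i$ be the sum of the $i$th
projections of all the copies. Each $\xi_\tau$ lies in a single copy, so
$Z_\tau$ is the same as in that copy's script. The total value is therefore at
least $kdJ/(C_0\beta)$. If $C$ is large enough, then
$J=\lfloor(\log T)/(6C_0)\rfloor$ gives a total length $n$ with $5n^3\le T$.
Lemma~\ref{lem:steer} yields the bound in expectation, and hence for some
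outcome.

When $\cP$ is given, choose an orthonormal basis in which every vector lies in
one of the blocks, and run the script for $k=1$ along each of the $d$ vectors.
Then $Q_\cP(\xi_\tau,v)=(\xi_\tau\cdot v)^2$, so the total value is at least
$dJ/(C_0\beta)$. We conclude as before.
\end{proof}

\section{Script $\Rightarrow$ Adversary}\label{sec:steer}

The curvature required by \eqref{eq:class} is quadratic in the gradient, so very
small gradients cost the adversary almost nothing. It can use them to penalize
any learner that does not follow the martingale.

\subsection{Quadratic losses}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
We condition on the learner's random seed, so that it is deterministic. The
adversary draws the whole script in advance and sets $u=y_n$. It keeps a counter
$\tau$, initially $1$, and answers $x_t$ as follows.
\begin{itemize}
\item If $\tau>n$, it takes $g_t=0$.
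\item Otherwise, if $\norm{x_t-y_{\tau-1}}\le1/n$, it takes $g_t=\xi_\tau$ and
increments $\tau$.
\item Otherwise it \emph{steers}: $g_t$ has length $1/(20n)$ and the direction
of $x_t-y_{\tau-1}$.
\end{itemize}
In all cases the loss is
\begin{align}\label{eq:loss}
f_t(x)=g_t\cdot(x-x_t)+2\beta\,Q_\cP(g_t,x-x_t)~.
\end{align}
We have $P_i\nabla f_t(x)=\big(1+4\beta g_t\tr P_i(x-x_t)\big)P_ig_t$. Since
$\norm{g_t}\le1/20$, the scalar factor lies in $[0.6,1.4]$ on $\cX$. Hence
$\norm{\nabla f_t}\le0.07$ on $\cX$, and
\begin{align}\label{eq:room}
f_t(y)-f_t(x)-\nabla f_t(x)\cdot(y-x)=2\beta\,Q_\cP(g_t,y-x)
\ge\beta\,Q_\cP(\nabla f_t(x),y-x)~.
\end{align}
Thus $f_t\in\cC(\cP,\beta)$. The learner sees only $f_t(x_t)=0$ and
$\nabla f_t(x_t)=g_t$.

The regret against $u$ on round $t$ is
$g_t\cdot(x_t-u)-2\beta Q_\cP(g_t,x_t-u)$. On the round that uses $\xi_\tau$ it
is at least $Z_\tau-\frac1{20n}-\frac4{400n^2}\ge Z_\tau-\frac1n$. On a steering
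round it is at least
\[
\frac1{20n^2}-\frac8{400n^2}+g_t\cdot(y_{\tau-1}-u)
=\frac{0.03}{n^2}+g_t\cdot(y_{\tau-1}-u)~.
\]
For fixed $t$ and $\tau$, the event that round $t$ steers with counter $\tau$ is
$\cF_{\tau-1}$-measurable, and so is $g_t$ on that event. The terms
$g_t\cdot(y_{\tau-1}-u)$ therefore have total expectation zero.

If some $\xi_\tau$ is never used, there are at least $T-n\ge4n^3$ steering
rounds. Their terms $0.03/n^2$ sum to at least $0.12n$, which exceeds the sum of
the missing $Z_\tau$ because $Z_\tau\le0.1$. So in every case the regret is at
least $\sum_\tau Z_\tau-1$ plus a term of mean zero.
\end{proof}

\subsection{Local oracles}\label{sec:local}

If the losses need not be quadratic, the same bound holds for learners that see
the germ of $f_t$ at $x_t$, and in particular all its derivatives there. Put
$\theta=1/(36T)$, $v=x-x_t$ and $M=2\beta\cP(g_tg_t\tr)\preceq I$. Let
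$\chi(s)=s^2$ for $s\le\theta$ and $\chi(s)=2\theta s-\theta^2$ otherwise. Add
to \eqref{eq:loss} the function
\[
\phi(x)=\theta\norm{v}^2+\chi(\norm{v}_{I-M})~.
\]
For $\norm{v}\le\theta$ the new loss equals $g_t\cdot v+(1+\theta)\norm{v}^2$,
which reveals only $g_t$. The function $\phi$ is $2\theta$-strongly convex, and
on $\cX$ it satisfies $\norm{\nabla\phi}\le6\theta$ and $0\le\phi\le8\theta$.
Since
\[
\tfrac\beta2Q_\cP(\nabla f_t+\nabla\phi,w)\le\beta Q_\cP(\nabla f_t,w)+36\theta^2\norm{w}^2
\]
and $36\theta^2\le\theta$, inequality \eqref{eq:room} shows that
$f_t+\phi\in\cC(\cP,\beta)$. The regret against $u$ drops by at most
$8\theta T<1$.

\section{Hidden Shears $\Rightarrow$ Script}\label{sec:script}

We now prove Lemma~\ref{lem:script}. Set $\kappa=10^{-4}/\beta$ and let $m$ be a
positive integer. We ignore the norm constraints on $y_\tau$ and $\xi_\tau$
until Section~\ref{sec:finish}, where they are met by rescaling and choosing $m$.

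A \emph{walk} starts at $0$ and makes $m^2$ steps. Each step $\delta$ is uniform
in $\{\pm1/m\}$ until the walk reaches $\pm1$, and is $0$ afterwards. The
endpoint $z\in[-1,1]$ has mean zero, and $\E z^2=\E\sum\delta^2$. The left side
is at least the probability of reaching $\pm1$, and the right side is at least
the probability of not reaching it. Hence
\begin{align}\label{eq:walk}
\E\sum\delta^2\ge\tfrac12~.
\end{align}

\subsection{The scalar script}

In epoch $j=1,\dots,J$, run one walk. For each step $\delta$, move $y\in\reals$
by $2^{-j}\delta$ and take $\xi=-\kappa2^j\delta$. By \eqref{eq:walk} and the
martingale property, the linear terms of an epoch contribute at least $\kappa/2$
to the value. During epoch $j$ we have $|y_{\tau-1}-y_n|\le3\cdot2^{-j}$, so the
curvature terms cost at most $36\beta\kappa^2$. The value is thus at least
$J\kappa/4$. After adding unused coordinates, this handles every $k$ below any
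fixed constant.

In a fixed basis the scale has to shrink after a bounded number of walks per
coordinate, or else the remaining displacement $y_n-y$ meets too much curvature.
We will instead run $r$ \emph{cycles} of $r$ walks at each scale, with $r$ of
order $k$. The remaining displacement in an epoch is essentially its total
displacement minus the completed cycles. We choose the hidden basis so that the
total is spread evenly over $r$ coordinates, which divides its curvature by $r$.
Groups of completed cycles will be close to single hidden basis directions. They
are already known, so the gradients can be made orthogonal to them.

To repeat this in every epoch, we let different coordinates shrink at different
rates, so that each epoch fixes finer digits of the basis. Later epochs disturb
the orthogonality a little. Grouping the cycles in a tree keeps the total
disturbance bounded.

\subsection{Levels and coordinates}

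Let $r\ge64$ be a power of two. Define $q_1=1$ and
$q_{\ell+1}=\min\{r,\,q_\ell2^{\lceil\sqrt{q_\ell}\rceil}\}$, and let $L$ be the
first index with $q_L=r$. Then $L\ge2$, $L=O(\log^*r)$, and
$q_\ell\ge2^{\ell-1}$ for $\ell\le L$. Cut $[r]$ into consecutive intervals of
length $q_\ell$, and call these the \emph{nodes of level $\ell$}. Under inclusion
they form a tree with at most $2r$ nodes, with leaves $\{c\}$ and root $o=[r]$.

Set $\omega_\ell=4^\ell q_\ell\le4q_\ell^3$, and
\[
\gamma_\ell=\ell^{-2}+L^{-1},\quad p_\ell=2\ell^2\log_2\omega_{\ell+1}
\quad(1\le\ell<L)~,\qquad\gamma_L=1,\quad p_L=r~.
\]
The numbers $\eps_\ell=2^{-\gamma_\ell p_\ell}$ satisfy
\begin{align}\label{eq:eps}
\eps_\ell\le\omega_{\ell+1}^{-2}\quad(\ell<L)~,\qquad\eps_L\le\omega_L^{-2}~.
\end{align}

We work in $E_0\oplus E_1\oplus\dots\oplus E_L$, with the coordinates sorted by
level, and write $v^{(\ell)}$ for the component of $v$ in $E_\ell$. The space
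$E_0$ has coordinate vectors $e_1,\dots,e_r$. For $\ell\ge1$, each node $a$ of
level $\ell$ owns $p_\ell$ coordinate vectors $e_{a,j}$ of $E_\ell$, indexed by
$j$ modulo $p_\ell$. In particular $\dim E_L=r$. For $\ell<L$ we have
$p_\ell=O(\ell^2\sqrt{q_\ell})$, so the total dimension is
\[
2r+\sum_{\ell<L}\frac{p_\ell\,r}{q_\ell}\le C_1r~.
\]

Finally, let $\lambda_L=2$ and $\lambda_{\ell-1}=2^{\gamma_\ell}\lambda_\ell$,
so that
\[
2=\lambda_L<4=\lambda_{L-1}<\dots<\lambda_0\le32~.
\]
Let $D$ be the diagonal matrix that multiplies $E_\ell$ by $\lambda_\ell$.

\subsection{The martingale and the frame}

The epochs are $j=j_0,\dots,j_1$, where $j_0=\lceil C_2L\log_2r\rceil$ and
$j_1=j_0+J-1$. The constant $C_2$ is fixed in Lemma~\ref{lem:orth}. For each
epoch $j$ and cycle $c\in[r]$ draw $r$ walks, and let
$z_{c,j}\in[-1,1]^r\subset E_0$ be the vector of their endpoints. For each node
$a$ let $s_{a,j}=\pm e_{a,j}$, with a uniform sign. All these walks and signs
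are independent.

Define a linear map $S_j$ by
\[
S_js_{\{c\},j}=z_{c,j}~,\qquad
S_js_{a,j}=\sum_{a'\text{ child of }a}s_{a',j}\quad\text{if $a$ is not a leaf}~,
\]
and let it vanish on all other coordinate vectors. It lowers the level by one,
so it is nilpotent. The shear $N_j=(I-S_j)^{-1}$ fixes $E_0$ pointwise, and
\begin{align}\label{eq:N}
N_js_{a,j}=\sum_{\text{nodes }a'\subseteq a}s_{a',j}+\sum_{c\in a}z_{c,j}~.
\end{align}
Let $A_{j_0}=D^{-j_0}$ and $A_{j+1}=A_jN_jD^{-1}$. The matrix $A_j$ depends only
on the epochs before $j$.

Let $\Psi_{c,j}$ be the linear map into $E_0$ that fixes $E_0$ pointwise, sends
$s_{\{c'\},j}$ to $-z_{c',j}$ for $c'<c$, and vanishes on all other coordinate
vectors. By \eqref{eq:N},
\begin{align}\label{eq:Psi}
\Psi_{c,j}N_js_{a,j}=\sum_{c'\in a,\;c'\ge c}z_{c',j}~.
\end{align}

\paragraph{The steps.}
Start from $y_0=0$. In epoch $j$, do the following for $c=1,\dots,r$.
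\begin{enumerate}
\item For $i=1,\dots,r$, reveal the steps $\delta$ of the $i$th walk of cycle
$c$, one at a time. At each step add $\delta A_je_i$ to $y$, and take
$\xi=-\kappa\delta A_j\itr\Psi_{c,j}\tr e_i$.
\item For each node $a$ with $\max a=c$, reveal $s_{a,j}$, add $A_js_{a,j}$ to
$y$, and take $\xi=0$.
\end{enumerate}
Both $A_j$ and $\Psi_{c,j}$ are known when the cycle begins, so $y$ is a
martingale and $\xi$ is adapted. At a step of a walk,
\begin{align}\label{eq:gain}
\E[\xi_\tau\cdot(y_{\tau-1}-y_n)]=-\E[\xi_\tau\cdot(y_\tau-y_{\tau-1})]
=\kappa\,\E\delta^2~.
\end{align}

\paragraph{The frame.}
With factors multiplied from left to right, put
\[
B=\prod_{j=j_0}^{j_1}D^{-j}N_jD^j~,\qquad
F_j=\prod_{h=1}^{j_1-j}D^{-h}N_{j+h}D^h~.
\]
The matrix $F_j$ describes the disturbance caused by the epochs after $j$. By
induction $A_jD^j$ is the product of the factors of $B$ before the $j$th, so
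\begin{align}\label{eq:B}
BD^{-j}=A_jN_jF_j~.
\end{align}
Apply Gram--Schmidt to the columns of $B$, from the last to the first. This gives
$B=V\Gamma$, with $V$ orthogonal and $\Gamma$ lower triangular with positive
diagonal. Let $W$ act as the identity below level $L$, and on $E_L$ as the
symmetric orthogonal Hadamard matrix with entries $\pm r^{-1/2}$. The frame
$\cP$ is given by the columns of $U=VW$.

\subsection{The effect of later epochs}

We measure errors in the norm
$\norm{v}_\star=\norm{v^{(0)}}_\infty+\sum_{\ell\ge1}\omega_\ell\norm{v^{(\ell)}}_1$
and in its operator norm. Note that
$\norm{\Psi_{c,j}v}_\infty\le\norm{v}_\star$. Fix an epoch $j$, and for
$0\le h\le j_1-j+1$ let
\[
K_h=\prod_{h'=0}^{h-1}D^{-h'}N_{j+h'}D^{h'}~.
\]
Thus $K_0=I$, $K_1=N_j$, and the last $K_h$ is $N_jF_j$. Each of the matrices
$K_h-I$ and $F_j^{\pm1}-I$ vanishes on $E_0$ and maps every other level into
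lower levels.

\begin{lemma}\label{lem:future}
We have $\norm{K_h}_\star\le2$ for all $h$. For every node $a$ of level $\ell$,
\[
\norm{(F_j^{\pm1}-I)s_{a,j}}_\star\le\omega_\ell\eps_\ell~.
\]
\end{lemma}

\begin{proof}
Let $S^{(h)}=D^{-h}S_{j+h}D^h$, so that $D^{-h}N_{j+h}D^h=(I-S^{(h)})^{-1}$. Let
$e$ be a coordinate vector of level $\ell\ge1$. The choice of weights gives
$\norm{S_{j+h}e}_\star\le\omega_\ell/4$, and so
$\norm{S^{(h)}e}_\star\le2^{-\gamma_\ell h}\omega_\ell/4$. Moreover $S^{(h)}e=0$
unless $h$ lies in one residue class modulo $p_\ell$. For $e=e_{a,j}$ this is
the class of $0$.

Taking entrywise absolute values, put $\bar S=\sum_{h\ge0}|S^{(h)}|$ and
$\bar S'=\sum_{h\ge1}|S^{(h)}|$. Summing geometric series of ratio
$\eps_\ell\le\frac12$ gives
\[
\norm{\bar Se}_\star\le\tfrac12\omega_\ell~,\qquad
\norm{\bar S'e_{a,j}}_\star\le\tfrac12\omega_\ell\eps_\ell~.
\]
Since $\bar S$ vanishes on $E_0$, it follows that
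$\norm{\bar S}_\star\le\frac12$. Hence $\Sigma=I+\bar S+\bar S^2+\cdots$ has
$\norm{\Sigma}_\star\le2$.

When expanded, $K_h$ and $F_j^{\pm1}$ are signed sums of distinct words in the
matrices $S^{(h')}$, and only $h'\ge1$ occurs in $F_j^{\pm1}$. Therefore
$|K_h|\le\Sigma$ and $|F_j^{\pm1}-I|\le\Sigma\bar S'$ entrywise. Both claims
follow, because $\norm{\cdot}_\star$ is monotone in the absolute values of the
entries.
\end{proof}

\subsection{Bounding the curvature}

Fix a step $\tau$ of the $i$th walk of cycle $c$ in epoch $j$. Write
$\Psi=\Psi_{c,j}$ and
\[
\hat g=(\Psi N_jF_j)\tr e_i~,\qquad\hat v=D^jB^{-1}(y_n-y_{\tau-1})~.
\]
By \eqref{eq:B} we have $B\tr\xi_\tau=-\kappa\delta D^j\hat g$. So $\hat g$ and
$\hat v$ are the rescaled gradient and remaining displacement in the
non-orthogonal basis $B$. We first bound the curvature in the basis $BW$.

\begin{lemma}\label{lem:curv}
We have $\E\norm{W\hat g\odot W\hat v}^2\le204$. Moreover, $\norm{\hat g}$ and
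$\norm{\hat v}$ are always at most a fixed polynomial in $r$, which does not
depend on $C_2$.
\end{lemma}

\begin{proof}
\emph{The displacement.} Let $\cA$ be the set of maximal nodes contained in
$[c-1]$, and let $\ell(a)$ denote the level of $a$. The parent of each node of
$\cA$ contains $c$, so $\cA$ has at most $q_{\ell+1}/q_\ell$ nodes of level
$\ell$. By \eqref{eq:eps},
\begin{align}\label{eq:A}
\sum_{a\in\cA}\omega_{\ell(a)}\eps_{\ell(a)}
\le\sum_{\ell<L}\tfrac14\omega_{\ell+1}\eps_\ell\le1~.
\end{align}
By \eqref{eq:N}, the total motion of $y$ in an epoch $j'$ is
$A_{j'}N_{j'}s_{o,j'}$. The motion so far in epoch $j$ is
$A_jN_j(\sum_{a\in\cA}s_{a,j}+z')$, where $z'\in[-1,1]^r$ lists the positions of
the current cycle's walks before step $\tau$. Using \eqref{eq:B},
\[
\hat v=\sum_{h=0}^{j_1-j}D^{-h}F_{j+h}^{-1}s_{o,j+h}
-\sum_{a\in\cA}F_j^{-1}s_{a,j}-z'
=w-\sum_{a\in\cA}s_{a,j}+\zeta~.
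\]
Here $w=\sum_h2^{-h}s_{o,j+h}$ lies in $E_L$ and has $\norm{w}_1\le2$. The
remainder $\zeta$ lies below level $L$. By Lemma~\ref{lem:future},
\eqref{eq:eps} and \eqref{eq:A},
\[
\norm{\zeta}_\star\le2\omega_L\eps_L+1+1\le3~.
\]

\emph{Below level $L$.} We have $\hat g^{(0)}=e_i$, and by
Lemma~\ref{lem:future} the entries of $\hat g^{(\ell)}$ are at most
$2\omega_\ell$ in absolute value. With the decomposition of $\hat v$, this gives
the polynomial bounds. It also gives
$\norm{\hat g\odot\zeta}_1\le2\norm{\zeta}_\star\le6$.

For $a\in\cA$, equation \eqref{eq:Psi} says that $\Psi N_js_{a,j}=0$. Hence
\[
|\hat g\cdot s_{a,j}|=|e_i\cdot\Psi N_j(F_j-I)s_{a,j}|
\le2\omega_{\ell(a)}\eps_{\ell(a)}~.
\]
By \eqref{eq:A} these terms sum to at most $2$. So the levels below $L$
contribute at most $(6+2)^2=64$.

\emph{Level $L$.} Since $\norm{Ww}_\infty\le2/\sqrt r$, this level contributes
at most $(4/r)\norm{\hat g^{(L)}}^2$. We use the telescoping identity
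\[
N_jF_j=I+\sum_{h=0}^{j_1-j}K_hD^{-h}(N_{j+h}-I)D^h~.
\]
The map $\Psi$ vanishes on $E_L$, and the $h$th summand vanishes on every
coordinate vector of $E_L$ except $e_{o,j+h}$. By \eqref{eq:N}, therefore,
$\norm{\hat g^{(L)}}\le\sum_h|X_h|$, where
\[
X_h=2^h\,e_i\cdot\Psi K_hD^{-h}
\Big(\sum_{c'\in[r]}z_{c',j+h}+\sum_{a\ne o}s_{a,j+h}\Big)~.
\]
We have $X_0=\sum_{c'\ge c}e_i\cdot z_{c',j}$, so $\E X_0^2\le r$.

For $h\ge1$, condition on the epochs before $j+h$, which determine $\Psi K_h$.
Then $X_h$ is a sum of at most $3r$ independent terms of mean zero. Each term is
at most $2^{-h/2}$ in absolute value:
\begin{itemize}
\item The term of $z_{c',j+h}$ is at most $(2/\lambda_0)^h\le2^{-h}$.
\item If $a$ has level $\ell<L$ and $h<p_\ell$, then $e_{a,j+h}$ is not used in
epochs $j,\dots,j+h-1$. So $K_h$ fixes it, $\Psi$ annihilates it, and the term
is zero.
\item If $a$ has level $\ell<L$ and $h\ge p_\ell$, the term is at most
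$(2/\lambda_\ell)^h\,2\omega_\ell\le2^{-h/2}$, since $\lambda_\ell\ge4$ and
$2^{p_\ell/2}\ge\omega_{\ell+1}\ge2\omega_\ell$.
\end{itemize}
Thus $\E X_h^2\le3r2^{-h}$ for all $h\ge0$. By Minkowski's inequality,
$\E\norm{\hat g^{(L)}}^2\le3r(1-2^{-1/2})^{-2}\le35r$. The total is at most
$64+140=204$.
\end{proof}

We next pass to the orthonormal basis $U$. The order of the Gram--Schmidt
process matters here: it ensures that rescaling by $D^j$ does not amplify the
correction, however large $j$ is.

\begin{lemma}\label{lem:orth}
If $C_2$ is large enough, then $\norm{B-I}\le\frac12$ and
$\E\,Q_\cP(\xi_\tau,y_{\tau-1}-y_n)\le410\kappa^2/m^2$.
\end{lemma}

\begin{proof}
We have $B-I=D^{-j_0}(N_{j_0}F_{j_0}-I)D^{j_0}$. The middle factor lowers levels
and has entries of size at most $2\omega_L$. Since every $\gamma_\ell\ge1/L$,
the conjugation multiplies each nonzero entry by at most
$2^{-j_0/L}\le r^{-C_2}$. Hence $\mu=\norm{B-I}\le8C_1r^{4-C_2}$, which is at
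most $\frac12$ for large $C_2$.

Each column of $\Gamma$ has norm at most $1+\mu$. Its diagonal entry is the
distance from a column of $B$ to the span of the later columns, which is at
least $1-\mu$. So the entries of $\Gamma-I$ are at most $2\sqrt\mu$ in absolute
value. The same holds with $\Gamma_j=D^j\Gamma D^{-j}$ in place of $\Gamma$,
because $\Gamma$ is lower triangular and the diagonal of $D$ is non-increasing.
Thus $\eta=\norm{\Gamma_j-I}\le2C_1r\sqrt\mu$. By Lemma~\ref{lem:curv}, we can
fix $C_2$ so that always $\eta\le\frac12$ and
$4\eta\norm{\hat g}\norm{\hat v}\le1$.

Now $V\tr=\Gamma\itr B\tr=\Gamma B^{-1}$, and $W$ commutes with $D$. Therefore
\[
U\tr\xi_\tau=-\kappa\delta\,D^jW\Gamma_j\itr\hat g~,\qquad
U\tr(y_n-y_{\tau-1})=D^{-j}W\Gamma_j\hat v~.
\]
The factors $D^{\pm j}$ cancel in the entrywise product. Since
$\norm{\Gamma_j^{-1}-I}\le2\eta$ and $\norm{\Gamma_j}\le\frac32$,
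\[
\norm{W\Gamma_j\itr\hat g\odot W\Gamma_j\hat v}
\le\norm{W\hat g\odot W\hat v}+4\eta\norm{\hat g}\norm{\hat v}
\le\norm{W\hat g\odot W\hat v}+1~.
\]
Squaring, and using $\delta^2\le m^{-2}$ and Lemma~\ref{lem:curv}, we obtain the
bound $(2\cdot204+2)\kappa^2/m^2$.
\end{proof}

\subsection{Value and length}\label{sec:finish}

\begin{proof}[Proof of Lemma~\ref{lem:script}]
For $k<64C_1$ use the scalar script. Otherwise let $r$ be the largest power of
two with $C_1r\le k$, and pad the construction with unused coordinates. By
\eqref{eq:walk}, \eqref{eq:gain} and Lemma~\ref{lem:orth}, each of the $Jr^2$
walks contributes at least
\[
\frac\kappa2-4\beta\cdot410\kappa^2\ge\frac\kappa4
\]
to the value. The other steps have $\xi=0$ and contribute nothing. As
$r>k/(2C_1)$, the value is as claimed.

It remains to meet the norm constraints. At the first step we have
$y_n=BD^{-j_0}\hat v$, so $\norm{y_n}\le\poly(r)$. By the martingale property
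the same bound holds for every $y_\tau$. Also
$\xi_\tau=-\kappa\delta B\itr D^j\hat g$ has norm at most
$32^{j_1}\poly(r)/(\beta m)$. In the scalar script the corresponding bounds are
$1$ and $2^J/(\beta m)$.

Dividing all $y_\tau$ by a positive number and multiplying all $\xi_\tau$ by it
leaves the value unchanged. We use this to get $\norm{y_\tau}\le\rho$, and then
take $m$ just large enough to guarantee $\norm{\xi_\tau}\le1/20$. This requires
$\log m=O(J+\log^*k\log k+\log(1/\beta\rho))$. The length is at most
$3Jk^2m^2$, which gives the stated bound.
\end{proof}

\section{More Information $\Rightarrow$ No Price}

The factor $k$ in Theorem~\ref{thm:main} comes from having to act online on
local information. We record two settings in which it vanishes. Both arguments
adapt known ones, and neither algorithm uses $\cP$, $k$ or $\beta$. The hard
losses \eqref{eq:loss} are quadratic and have $1$-Lipschitz gradients, so they
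meet the assumptions of both.

\subsection{Hessian feedback}

Setting the step from observed curvature goes back to \citet{bhr}.

\begin{proposition}
If the losses are quadratic and lie in $\cC(\cP,\beta)$, then
Algorithm~\ref{alg} with $M_t=\nabla^2f_t$ has
$R_T\le\frac12+\frac d{2\beta}\log(1+T)$.
\end{proposition}

\begin{proof}
For a quadratic $f$ and an interior point $x$, condition \eqref{eq:class} gives
$\nabla^2f\succeq\beta\cP(\nabla f(x)\nabla f(x)\tr)$. By continuity this holds
on all of $\cX$. Apply Lemma~\ref{lem:ons} with $\alpha=\beta$.
\end{proof}

By Section~\ref{sec:local}, Hessians at the played points do not suffice for
general losses in the class.

\subsection{Stochastic optimization}

The next bound follows the leave-one-out argument of \citet{kl}. That such
arguments need no knowledge of the preconditioner was observed by \citet{gs}.

\begin{proposition}
Let $f_1,\dots,f_T$ be i.i.d.\ members of $\cC(\cP,\beta)$ with $1$-Lipschitz
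gradients, and let $\bar f=\E f_1$. The minimizer $\hat x$ of
$\sum_tf_t(x)+\norm{x}^2$ over $\cX$ satisfies
\[
\E\bar f(\hat x)-\min_{x\in\cX}\bar f(x)\le\frac{1+8d/\beta}{T+1}~.
\]
\end{proposition}

\begin{proof}
Draw one more loss and put $\Phi=\sum_{t\le T+1}f_t+\norm{\cdot}^2$. Let
$\bar x$ minimize $\Phi$ and let $\bar x_t$ minimize $\Phi-f_t$, both over
$\cX$. Write $g_t=\nabla f_t(\bar x)$, $v_t=\bar x_t-\bar x$,
$\Delta_t=f_t(\bar x_t)-f_t(\bar x)$ and $K=2I+\beta\sum_t\cP(g_tg_t\tr)$. The
optimality of $\bar x_t$ and $\bar x$, together with \eqref{eq:class}, gives
\[
\Delta_t\ge\Phi(\bar x_t)-\Phi(\bar x)\ge\tfrac12\norm{v_t}_K^2\ge\norm{v_t}^2~.
\]
By smoothness,
$\Delta_t\le g_t\cdot v_t+\frac12\norm{v_t}^2
\le\norm{g_t}_{K^{-1}}\sqrt{2\Delta_t}+\frac12\Delta_t$.
Hence $\Delta_t\le8\norm{g_t}_{K^{-1}}^2$. Since $K^{-1}$ is block diagonal,
$\sum_t\norm{g_t}_{K^{-1}}^2=\trace\big(K^{-1}\sum_t\cP(g_tg_t\tr)\big)\le d/\beta$.
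So for every $x\in\cX$,
\[
\sum_tf_t(\bar x_t)\le\sum_tf_t(x)+1+8d/\beta~.
\]
Take expectations and use $\E f_t(\bar x_t)=\E\bar f(\hat x)$.
\end{proof}

Thus the guarantee obtained by converting a worst-case, gradient-feedback regret
bound into a risk bound is loose by a factor of order at least $k\log T$ on this
class.

\section{Brief Discussion}

Knowing the frame is worth a factor of order $k$ in regret, and in the worst
case no amount of gradient data replaces it. Our adversary reacts to the
learner's current point, and we do not know whether randomization helps against
an oblivious adversary. The full-information regret for non-quadratic losses is
also open, as are the leading constant and the need for the factor $\log^*k$ in
the condition on $T$. Finally, the construction uses scales whose ratios grow
polynomially with $T$. It would be useful to know whether the frame can be
learned at an additive cost when the gradients remain well conditioned.

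\appendix

\section{The standard Newton-step bound}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ons}]
The mirror descent lemma \citep[Lemma~3]{gks} states that for any positive
definite $H_1,\dots,H_T$ and any $u\in\cX$, the update in step~(3) of
Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^Tg_t\cdot(x_t-u)\le
\frac12\sum_{t=1}^T\Big(\norm{x_t-u}_{H_t^{-1}}^2-\norm{x_{t+1}-u}_{H_t^{-1}}^2\Big)
+\frac12\sum_{t=1}^T\norm{g_t}_{H_t}^2~.
\]
The first sum on the right is at most
$\norm{x_1-u}^2+\sum_t\norm{x_t-u}_{M_t}^2$. The curvature assumption cancels
the terms involving $M_t$, which leaves
$R_T\le\frac12+\frac12\sum_t\norm{g_t}_{H_t}^2$.

Let $G_t=I+\alpha\sum_{s\le t}\cP(g_sg_s\tr)$. Then $H_t\preceq G_t^{-1}$, and
$G_t^{-1}$ is block diagonal. By concavity of the log-determinant,
\[
\alpha\norm{g_t}_{H_t}^2\le\trace\big(G_t^{-1}(G_t-G_{t-1})\big)
\le\log\det G_t-\log\det G_{t-1}~.
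\]
Summing over $t$ and using $G_T\preceq(1+T)I$ completes the proof.
\end{proof}

\end{document}
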